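# Parallel Decomposition of Nondifferentiable Convex Problems: Sharp Bounds on the Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a convex, 1-Lipschitz cost with a minimizer in the unit ball of a product of $N\ge2$ infinite-dimensional Hilbert spaces. In each round, a deterministic algorithm may request any finite number of sections, that is, entire functions obtained by fixing all blocks of variables but one. We prove that the optimal number of rounds for accuracy $\epsilon$ is $c_N\epsilon^{-2}+O(N)$, where $c_N=(N-1)(2N^2+5N-6)/6N^2$. For differentiable costs, $\epsilon^{-2}$ rounds suffice for every $N$. Without differentiability, the gain of unlimited parallelism over one section per round tends to exactly 3 as $N\to\infty$ and $\epsilon\to0$. If sections carry an arbitrarily small error, the lower bound extends to randomized algorithms with a bounded number of requests, in sufficiently large finite dimension.

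**Key Words.** Nondifferentiable convex programming, decomposition, auxiliary problem principle, parallel algorithms, oracle complexity.

## 1. Introduction

Cohen's auxiliary problem principle (Ref. 1) splits a convex problem into $N$ independent subproblems, provided that the nondifferentiable part of the cost is additive. Section 7 of Ref. 1 singles out this assumption as the reason why parallel decomposition works. Without it, a point can be optimal in each block and still not be optimal. That section leaves open whether a more elaborate coordination can remove the difficulty.

We determine how much any such coordination can achieve when the cost is accessed block by block. Each subproblem may know the cost exactly as a function of its own block. The coordinator may launch any finite number of subproblems at once, at arbitrary points, and may process the answers in any way. Coordination is then always possible, but the best deterministic scheme needs about $N/3\epsilon^2$ rounds, and we find the exact leading constant for every $N$. A scheme solving one subproblem per round needs only $N/\epsilon^2$ rounds. Thus, when the assumption is dropped, parallelism gains only a bounded factor in the worst case.

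Cohen and Zhu (Ref. 2) extended the principle to nondifferentiable costs by using a subgradient of the whole cost. Partial subgradients chosen independently need not form one. Tseng (Ref. 3) treated block minimization under separability and regularity conditions.

With a full subgradient oracle, the dimension-free complexity is of order $\epsilon^{-2}$ (Ref. 4), and the exact constant is known (Ref. 5). The parallel lower bounds of Refs. 6–8 allow such an oracle, so they cannot exceed this order. Reference 9 gives lower bounds for smooth problems with partitioned variables. The recent bounds of Refs. 10 and 11 contain a dimension factor, but they count scalar evaluations, of which one section contains infinitely many. To our knowledge, no earlier bound shows that the number of rounds must grow with $N$ when whole sections are available in parallel. The closest analogue we know is the lower bound of Karp, Upfal, and Wigderson for deterministic parallel search (Ref. 12).

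Several of our tools are borrowed. Resisting oracles come from Ref. 4, and nearly orthogonal random directions are used in Refs. 6–8. Selecting a subgradient by perturbations of rapidly decreasing size is the idea of lexicographic differentiation (Ref. 13; see also Ref. 14). Our auxiliary problems are partial sup-convolutions (Ref. 15). One step uses the pigeonhole argument familiar from regularity lemmas (Ref. 16). The new ingredients are a hard cost defined by an assignment problem and an exchange argument that attains the same constant.

Section 2 states the main result, and Section 3 gives the lower bounds. Sections 4 and 5 give the sequential and parallel algorithms. The longer proofs are in the Appendix.

## 2. Decomposition Algorithms and Their Complexity

**2.1. Preliminaries.** Let $\mathcal U=\mathcal U_1\times\cdots\times\mathcal U_N$ be a product of real Hilbert spaces, with $N\ge2$. We identify each $\mathcal U_i$ with a subspace of $\mathcal U$. Let $\mathcal J$ be the class of convex, 1-Lipschitz functionals on $\mathcal U$ having a minimizer $u^*$ with $\|u^*\|\le1$. Other normalizations follow by scaling.

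The *section* of $J$ through the *base point* $u$ along block $i$ is the function
$$v\in\mathcal U_i\mapsto J(u+v).$$
In each of $T$ rounds, an *algorithm* chooses finitely many pairs $(u,i)$, as a function of the previous answers, and receives the corresponding sections. It then outputs a point $\hat u$, whose *error* is $J(\hat u)-\min J$. The algorithm is *sequential* if it requests one section per round. Jacobi and Gauss–Seidel methods, with exact or regularized block minimization, are examples.

Answers have *tolerance* $\delta$ if they may be any functions uniformly within $\delta$ of the sections. Unless stated otherwise, algorithms are deterministic and answers are exact.

If $J$ is additive, one round determines it. If $J$ is Gateaux differentiable, the $N$ sections through $u$ determine $J'(u)$. The subgradient method then has error at most $(T+1)^{-1/2}$, whatever $N$ is.

Define $w,\alpha\in\mathbb R^N$ and $c_N$ by
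$$w_0=N-1,\qquad w_k=N-k\quad(1\le k<N),\qquad \alpha=w/\|w\|,$$
$$c_N=\frac{\|w\|^2}{N^2}=\frac{(N-1)(2N^2+5N-6)}{6N^2}.\tag{1}$$
Thus $c_2=1/2$, $c_3=1$, and $N/3\le c_N\le N/3+1/2$ for $N\ge3$. The weights enter both the lower and the upper bound through the identity
$$\sum_{j=1}^{N-1}\sum_{k=0}^{j}\xi_k=\sum_{k=0}^{N-1}w_k\xi_k.\tag{2}$$

**2.2. Main Result.** Let $T_{\rm par}$ be the least number of rounds in which some algorithm guarantees an error at most $\epsilon$ on $\mathcal J$. Let $T_{\rm seq}$ be the same number for sequential algorithms.

**Theorem 2.1.** If all the $\mathcal U_i$ are infinite dimensional, then, for every $\epsilon>0$,
$$\frac{c_N}{\epsilon^2}-N\le T_{\rm par}\le\frac{c_N}{\epsilon^2}+3,\qquad 
\frac{(N-1)^2}{N\epsilon^2}-N\le T_{\rm seq}\le\frac N{\epsilon^2}+1.$$
In particular, $T_{\rm seq}/T_{\rm par}\to3$ as $N\to\infty$ and $\epsilon\to0$.

This follows at once from Theorems 3.1, 3.2, 4.1, and 5.1 below.

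## 3. Lower Bounds

**3.1. A Cost Defined by Assignments.** For $1\le\tau\le T+1$ and $\tau\le t<\tau+N$, let $A_i^{\tau,t}$ be a nonempty subset of the unit ball of $\mathcal U_i$. Let $h_i^{\tau,t}$ be its support function. Assume that, whenever the sets are defined,
$$A_i^{\tau,t+1}\subset A_i^{\tau,t},\qquad A_i^{\tau+1,\tau+1}\subset A_i^{\tau,\tau}.\tag{3}$$
One may view $A_i^{\tau,t}$ as a set that, at round $t$, conceals block $i$ of the $\tau$th subgradient. With $\sigma$ ranging over the bijections from $\{1,\dots,N\}$ to $\{0,\dots,N-1\}$, set
$$H(z)=N^{-1/2}\max_{\tau,\sigma}\sum_i h_i^{\tau,\tau+\sigma(i)}(z_i),\tag{4}$$
$$H^t(z)=N^{-1/2}\max_{\tau\le t,\ \sigma}\sum_i h_i^{\tau,\min(\tau+\sigma(i),\,t)}(z_i).\tag{5}$$
These functionals are convex, positively homogeneous, and 1-Lipschitz. Moreover, $H^t$ involves only sets whose second superscript is at most $t$.

**Lemma 3.1.** Let $t\le T$ and $u\in\mathcal U$. Assume that $g\mapsto\langle g,u_i\rangle$ varies by at most $\omega$ on $A_i^{\tau,t}$, for all $i$ and all $\tau$ with $\tau\le t<\tau+N$. If $z$ differs from $u$ in at most one block, then
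$$H(z)\le H^t(z)\le H(z)+\sqrt N\,\omega.$$

**Proof.** By (3), a term of (4) with $\tau\le t$ is at most the corresponding term of (5). A term with $\tau>t$ is at most $\sum_ih_i^{t,t}(z_i)$, which is the term $\tau=t$ of (5). This proves the first inequality.

Now let $z_i=u_i$ for $i\ne i_0$, and consider a term $(\tau,\sigma)$ of (5). If $\tau+\sigma(i_0)>t$, exchange the values of $\sigma$ at $i_0$ and at the block $i$ with $\tau+\sigma(i)=t$. This leaves the term unchanged, so we may assume that $\tau+\sigma(i_0)\le t$.

The corresponding term of (4) then differs only in the blocks with $\tau+\sigma(i)>t$. In these blocks $z_i=u_i$, so each of them loses at most $\omega$. □

**3.2. Deterministic Algorithms.** In this subsection, all the $\mathcal U_i$ are infinite dimensional.

**Theorem 3.1.** Consider any algorithm with $T$ rounds, and let $0<e<\sqrt{c_N/(T+N)}$.

(i) There exists $J\in\mathcal J$ on which its error is at least $e$.

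(ii) For every $a>0$, there exists a convex, 1-Lipschitz $J_1$ such that its error on $\frac a2\|\cdot\|^2+J_1$ is at least $e^2/2a$.

In (ii), the differentiable part is known, additive, and perfectly conditioned. If $J_1$ were additive, Algorithm 2.1 of Ref. 1 would solve the problem in one parallel step.

**Remark 3.1.** The proof allows the algorithm to choose a finite-dimensional subspace $S$ in each round and to learn the cost on all of $S+\mathcal U_i$, for every $i$. Hence, the bound also covers subproblems that move the other blocks along finitely many directions, as in parallel variable distribution (Ref. 17).

**Theorem 3.2.** For any sequential algorithm with $T$ rounds and any $0<e<(N-1)/\sqrt{N(T+N)}$, there exists $J\in\mathcal J$ on which its error is at least $e$.

**3.3. Randomized Algorithms.** In finite dimension, a randomly perturbed base point is almost surely a point of differentiability. With exact answers, randomization therefore removes the factor $N$. In high dimension, this advantage is lost under a small tolerance.

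**Theorem 3.3.** There is an absolute constant $C$ with the following property. Let $0<\delta<1$ and $M,T\ge1$, and assume that
$$\dim\mathcal U_i\ge CN^4(T+N)^3\delta^{-8}\log(NMT/\delta)\quad\text{for all }i.$$
Consider any randomized algorithm with $T$ rounds and at most $M$ sections per round. There exist $J\in\mathcal J$ and a rule for answering with tolerance $\delta$ such that, with probability at least $1-\delta$, the error is at least
$$\sqrt{c_N/(T+N)}-4\delta.$$

## 4. Auxiliary Problems with Concave Cores. Sequential Algorithm

From now on, the dimensions are arbitrary. To obtain compatible partial subgradients, we add a concave core to a section and *maximize*.

Let $F$ be convex and 2-Lipschitz on $\mathcal U$, and fix $\lambda>0$. Given $x\in\mathcal U$, a block $i$, a vector $y\in\mathcal U_i$, and $\mu>0$, consider
$$\text{(AP)}\qquad\Phi(x,i,y,\mu)=\sup_{p\in\mathcal U_i,\ \|p\|\le2}\ F\big(x+\mu(y+2\lambda p)\big)-\mu\lambda\|p\|^2.$$
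This problem involves one section. For $g,y\in\mathcal U_i$, write $q(g,y)=\langle g,y\rangle+\lambda\|g\|^2$. If $\ell$ is an affine minorant of $F$ with slope $g$, then
$$\ell\big(x+\mu(y+2\lambda p)\big)-\mu\lambda\|p\|^2=\ell(x)+\mu\big[q(g_i,y)-\lambda\|p-g_i\|^2\big].\tag{6}$$
Taking $p=g_i$ gives
$$\Phi(x,i,y,\mu)\ge\ell(x)+\mu\,q(g_i,y).\tag{7}$$

Let $\eta>0$ be small. Choose a point $x^0$, an ordering $(i_1,\dots,i_N)$ of the blocks, and *tilts* $y^j\in\mathcal U_{i_j}$ with $\|y^j\|\le1$. A *sweep* is a sequence
$$x^j=x^{j-1}+\eta^j(y^j+2\lambda p^j),\qquad j=1,\dots,N,$$
where $p^j$ attains $\Phi(x^{j-1},i_j,y^j,\eta^j)$ within $O(\eta^{j+1})$. Superscripts on $\eta$ are powers. In the rest of the paper, the constants in $O(\cdot)$ depend only on $N$, $T$, and $\lambda$.

**Lemma 4.1.** Let $\ell$ be an affine minorant of $F$ with slope $g$ and $\ell(x^N)=F(x^N)$. Then, for every $j$,
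$$\|p^j-g_{i_j}\|=O(\sqrt\eta),\tag{8}$$
$$\Phi(x^{j-1},i_j,y^j,\eta^j)\le\ell(x^{j-1})+\eta^j\big[q(g_{i_j},y^j)+O(\eta)\big].\tag{9}$$

**Proof.** We have $F(x^j)-\ell(x^j)\le4\|x^N-x^j\|=O(\eta^{j+1})$. By the choice of $p^j$ and by (6),
$$\Phi(x^{j-1},i_j,y^j,\eta^j)\le\ell(x^{j-1})+\eta^j\big[q(g_{i_j},y^j)-\lambda\|p^j-g_{i_j}\|^2+O(\eta)\big].$$
This implies (9), and comparison with (7) gives (8). □

**Algorithm 4.1**

(i) Set $R=\lfloor T/N\rfloor$ and $u^0=0$.

(ii) For $k=0,\dots,R-1$, perform a sweep from $u^k$ with $F=J$, $\lambda=1/2$, the natural ordering, and zero tilts. Let $u^{k+1}$ be the projection of $u^k-(p^1,\dots,p^N)/\sqrt{R+1}$ onto the unit ball.

(iii) Output the average of $u^0,\dots,u^R$.

**Theorem 4.1.** Let $T\ge1$. Algorithm 4.1 is sequential and uses at most $T$ rounds. If $\eta$ is small enough, depending only on $N$ and $T$, its error on $\mathcal J$ is at most $\sqrt{N/T}$. This remains true with tolerance $\eta^{N+1}$.

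## 5. An Asymptotically Optimal Parallel Algorithm

The parallel algorithm starts new sweeps in every round. It follows all orderings and a finite set of tilts, and it collects the resulting vectors in a growing subspace $S^t$. All subspaces below are finite dimensional and are products of subspaces of the $\mathcal U_i$.

Set $\lambda=\frac12\sqrt{c_N/T}$. After the first round, we can choose $\kappa\in[J(0)-4,J(0)-3]$. Define
$$\tilde J(z)=\max\{J(z),\ \kappa+(1+\eta)\|z\|\}.$$
For $\eta\le1$, this functional is $(1+\eta)$-Lipschitz and satisfies $\tilde J(u^*)=J(u^*)$. It equals its second term when $\|z\|\ge4/\eta$.

Consider a finite $\eta^{N+2}$-net of the ball of radius $4/\eta$ in $S^t$. The sections through its points, even with tolerance $\eta^{N+2}$, determine functions $\hat J_i^t$ with
$$|\hat J_i^t-\tilde J|\le2\eta^{N+2}\quad\text{on }S^t+\mathcal U_i.\tag{10}$$

A *state* $(m,\tau,x)$ consists of a guess $m$ of the final cost, the round $\tau$ at which a sweep began, and the current point $x$ of that sweep.

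**Algorithm 5.1**

(i) Set $S^1=\{0\}$ and $t=1$. There are no states yet.

(ii) Request the sections that give (10). If $t=T$, output a point minimizing $\hat J_1^T$ on $S^T$ within $\eta$, and stop. If $t<T$, create the states $(m,t,0)$ for all $m\in(\kappa+\eta\mathbb Z)\cap[\kappa,\kappa+4]$.

(iii) To each state $(m,\tau,x)$, block $i$, and $y$ in the unit ball of $\mathcal U$, associate a vector $p$ solving (AP) within $\eta^{N+1}$. Use the tilt $y_i$ and $\mu=\eta^{t-\tau+1}$, and replace $F$ by
$$\hat F(z)=\inf\big\{(\hat J_i^t(rz+s)-m)/r:\ r\ge\eta/4,\ s\in S^\tau\big\}.$$

(iv) Set $V_0=S^t$ and $n=\lceil\eta^{-2}\rceil$. For $l=0,\dots,n-1$, choose a finite $\eta$-net $Y_l$ of the unit ball of $V_l$. Let $V_{l+1}$ be spanned by $V_l$ and the vectors $p$ associated with all states, all blocks, and all $y\in Y_l$. Set $S^{t+1}=V_n$.

(v) Discard the states with $t-\tau+1=N$. Replace every other state by all its successors $(m,\tau,x+\mu(y_i+2\lambda p))$, where $i$ is any block and $y\in\bigcup_lY_l$. Increase $t$ by one, and return to (ii).

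The number of states stays finite, and their points at round $t$ lie in $S^t$. Hence, step (iii) uses only available information.

**Theorem 5.1.** Let $T\ge3$. If $\eta$ is small enough, depending only on $N$ and $T$, the error of Algorithm 5.1 on $\mathcal J$ is at most $\sqrt{c_N/(T-2)}$. This remains true with tolerance $\eta^{N+2}$.

The proof examines one of the sweeps, with a random ordering. At each step, the next block and the last block have the same conditional distribution. This lets us transfer all $N$ steps to the last block, where they add up to a single quadratic expression.

## 6. Discussion and Conclusions

The additivity assumption of Ref. 1 is not needed for a decomposition algorithm to exist. But if it is simply dropped, no choice of cores, steps, or coordination rule gives a deterministic algorithm whose number of rounds is independent of $N$.

These results concern access to the cost through sections. They do not apply when a full subgradient is supplied, or when an explicit representation of the coupling can be dualized, as Ref. 1 suggests. They measure what such additional information is worth.

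Algorithm 5.1 uses an enormous number of sections, and its only purpose is to show that $c_N$ is the true constant. Algorithm 4.1 is simple, and its leading constant is at most $4c_N$. Both algorithms solve nonconvex block problems, and our analysis requires a tolerance exponentially small in $N$. We have not determined the precision that is really necessary, nor the exact sequential constant, which lies between $N-2$ and $N$.

## 7. Appendix: Proofs

Throughout, $L=T+N$.

**7.1. Proof of Theorem 3.1.** We show that, for every algorithm, there exist a functional $H$ of the form (4) and a unit vector $\bar u$ such that the output on $H$ satisfies
$$H(\hat u)\ge0,\qquad H(\bar u)\le-e.\tag{11}$$
This suffices. Indeed, the sections of $\max(H,-e)$ and of $H+\frac a2\|\cdot\|^2$ can be computed from those of $H$. An algorithm run on either of these costs is therefore an algorithm run on $H$. The first cost is minimized at $\bar u$, which gives (i). The second is at most $-e^2/2a$ at $(e/a)\bar u$, which gives (ii).

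Fix a small $\gamma>0$ and an orthonormal sequence $(f_{i,l})_l$ in each $\mathcal U_i$. Set
$$D_i=\{g\in\mathcal U_i:\ \|g\|\le1,\ \langle g,f_{i,l}\rangle\ge-N\gamma\text{ for all }l\}.$$
For $t=1,\dots,L$, we construct a finite-dimensional subspace $S_i^t$ and a unit vector $b_i^t\perp S_i^t$. The subspace is spanned by $S_i^{t-1}$ and $b_i^{t-1}$, if $t>1$, together with the $i$th components of the base points of round $t$. The output counts as the base point of round $T+1$, and later rounds have no base points.

The projection of $f_{i,l}$ onto $S_i^t$ tends to zero as $l\to\infty$. Hence, we can choose $b_i^t$ within $\gamma$ of some $f_{i,l}$. The vectors $b_i^1,\dots,b_i^L$ are orthonormal. Define
$$A_i^{\tau,\tau}=D_i\cap(S_i^\tau)^\perp,$$
$$A_i^{\tau,t}=\Big\{g\in D_i:\ g-\sum_{k=0}^{t-\tau}\alpha_kb_i^{\tau+k}\ \perp\ S_i^t+\mathbb Rb_i^t\Big\},\qquad t>\tau.$$
However the construction is continued, $A_i^{\tau,t}$ contains $\sum_{k=0}^{N-1}\alpha_kb_i^{\tau+k}$, so it is nonempty. The inclusions (3) hold because $S_i^{t+1}$ contains $S_i^t+\mathbb Rb_i^t$ and is orthogonal to $b_i^{t+1}$.

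Once the base points of round $t$ are known, $H^t$ is defined, and we answer with its sections. Any two elements of $A_i^{\tau,t}$ differ by a vector orthogonal to $S_i^t$. By Lemma 3.1 with $\omega=0$, all the answers are exact sections of the final $H$.

The sets $A_i^{T+1,t}$ are orthogonal to $\hat u_i$, so $H(\hat u)\ge0$. Set
$$\bar u_i=-(NL)^{-1/2}\sum_{t=1}^Lb_i^t.\tag{12}$$
Every $g\in D_i$ satisfies $\langle g,b_i^t\rangle\ge-(N+1)\gamma$ for all $t$. If $g\in A_i^{\tau,\tau+j}$ with $j\ge1$, then also $\langle g,b_i^{\tau+k}\rangle=\alpha_k$ for $0\le k\le j$. In each term of (4), every $j\in\{0,\dots,N-1\}$ occurs exactly once. By (2),
$$H(\bar u)\le-\frac1{N\sqrt L}\sum_{j=1}^{N-1}\sum_{k=0}^j\alpha_k+(N+1)\sqrt L\,\gamma=-\sqrt{c_N/L}+(N+1)\sqrt L\,\gamma.$$
For small $\gamma$, this gives (11). □

**7.2. Proof of Theorem 3.2.** Again, it suffices to obtain (11) for a convex, 1-Lipschitz $H$. Let $i_t$ be the block requested in round $t$, and put $i_t=t-T$ for $T<t\le L$. Construct the subspaces as in Section 7.1, but choose only one vector $b^t\in\mathcal U_{i_t}$ in each round.

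For $\tau\le T+1$ and $i\ne i_\tau$, let $t(i,\tau)$ be the first $t>\tau$ with $i_t=i$. Let $h^\tau$ be the support function of $D_{i_\tau}\cap(S_{i_\tau}^\tau)^\perp$. Set
$$H(z)=N^{-1/2}\max_{\tau\le T+1}\Big[h^\tau(z_{i_\tau})+\sum_{i\ne i_\tau}\langle b^{t(i,\tau)},z_i\rangle\Big].$$

Consider the section requested in round $t$. In a term with $\tau\le t$, every vector $b^{t'}$ with $t'>t$ belongs to a block other than $i_t$. It is orthogonal to the base point and contributes zero. In particular, the term $\tau=t$ equals $h^t(z_{i_t})$.

In a term with $\tau>t$, the blocks other than $i_t$ also contribute zero, and the slopes in block $i_t$ belong to $D_{i_t}\cap(S_{i_t}^t)^\perp$. Such a term is therefore at most $h^t(z_{i_t})$. Thus, the section depends only on the choices made up to round $t$, and it can be returned in that round.

The term $\tau=T+1$ vanishes at $\hat u$, so $H(\hat u)\ge0$. For the unit vector $\bar u=-L^{-1/2}\sum_tb^t$,
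$$H(\bar u)\le-\frac{N-1-L(N+1)\gamma}{\sqrt{NL}}.$$
For small $\gamma$, this gives (11). □

**7.3. Proof of Theorem 3.3.** Put $e=\sqrt{c_N/L}\le1$ and
$$B=128N^2\delta^{-4},\qquad\gamma=1/(BL),\qquad n=\lceil BN(MT+1)/\delta\rceil.$$

*Construction.* Consider the rooted $n$-ary tree of depth $L$. In each $\mathcal U_i$, attach to its nodes vectors of norm $1-\delta$ whose pairwise scalar products are at most $\gamma$ in absolute value. By Hoeffding's inequality and a union bound, scaled random sign vectors have this property with positive probability in any dimension at least $4(L+1)\gamma^{-2}\log n$. Our assumption provides this dimension.

A combination of at most $L$ distinct vectors of this family, with coefficient vector of norm one, has squared norm at most
$$(1-\delta)^2+L\gamma\le(1-\delta/2)^2.\tag{13}$$

For a path $\pi$ from the root to a leaf, let $b_i^t(\pi)$ be the vector of its node of depth $t$. Set
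$$a_i^\tau(\pi)=\sum_{k=0}^{N-1}\alpha_kb_i^{\tau+k}(\pi).$$
Draw independent uniform paths $\pi_1,\dots,\pi_N$. Let $P_i^t$ be the set of paths agreeing with $\pi_i$ down to depth $t$. Define
$$A_i^{\tau,\tau}=\{a_i^{\tau'}(\pi):\ \tau\le\tau'\le T+1,\ \pi\in P_i^\tau\},$$
$$A_i^{\tau,t}=\{a_i^\tau(\pi):\ \pi\in P_i^t\},\qquad t>\tau.$$
These sets satisfy (3).

Define $\bar u$ by (12), with $b_i^t=b_i^t(\pi_i)$. Then $\|\bar u\|\le1$ by (13). Since $\alpha_k\ge0$ and $\sum_k\alpha_k\le\sqrt N$, the computation ending Section 7.1 now gives
$$H(\bar u)\le-(1-\delta)^2e+\sqrt{NL}\,\gamma\le3\delta-e.$$
Therefore,
$$J(z)=\max\{H(z),\ \|z\|-2,\ 3\delta-e\}$$
belongs to $\mathcal J$ and has minimum $3\delta-e$.

Define $J^t$ in the same way from $H^t$. By (13), both $H(z)$ and $H^t(z)$ are at most $\|z\|-2$ when $\|z\|\ge4/\delta$. In a request $(u,i)$, we may assume that $u_i=0$. If then $\|u\|>4/\delta$, the sections of $J$ and $J^t$ coincide.

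*The run.* Consider the run in which round $t$ is answered with sections of $J^t$. Treat the output as the base point of round $T+1$. The base points of round $t$ depend only on the random seed and on the paths down to depth $t-1$.

Fix such a point $u$ with $\|u\|\le4/\delta$, and fix a block $i$. Call a node *bad* if its vector $b$ satisfies $|\langle b,u_i\rangle|>\delta/2N$. If there are $k$ bad nodes, summing their vectors with suitable signs gives
$$k\delta/2N\le(4/\delta)(k+k^2\gamma)^{1/2}.$$
This reads $2k^2/B\le k+k^2\gamma$, so $k\le B$.

The node of depth $t$ on $\pi_i$ is conditionally uniform among $n$ children. Its subtree, including the node itself, thus contains a bad node with probability at most $B/n$. With probability at least $1-N(MT+1)B/n\ge1-\delta$, this happens for no such base point and no block.

On this event, Lemma 3.1 applies with $\omega=2\sqrt N\cdot\delta/2N$, so every answer is within $\delta$ of the section of $J$. If $\|\hat u\|\le4/\delta$, the terms $\tau=T+1$ of (4) give $J(\hat u)\ge-\delta/2$. Otherwise, $J(\hat u)\ge0$. In both cases, the error is at least $e-4\delta$.

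By averaging, we can fix the paths so that this event has probability at least $1-\delta$ over the seed. The required rule answers round $t$ with the section of $J^t$ when that is within tolerance, and with the exact section otherwise. □

**7.4. Proof of Theorem 4.1.** Each step of a sweep uses one section. Tolerance $\eta^{N+1}$ allows (AP) to be solved to the required accuracy.

Let $p(k)=(p^1,\dots,p^N)$ be the result of the sweep from $u^k$. For the analysis only, perform a sweep from $u^R$ too. By (8), $p(k)$ is within $O(\sqrt\eta)$ of a subgradient of $J$ at a point within $O(\eta)$ of $u^k$. Hence,
$$J(u^k)-J(u^*)\le\langle p(k),u^k-u^*\rangle+O(\sqrt\eta),\qquad\|p(k)\|\le1+O(\sqrt\eta).$$
With $\beta=(R+1)^{-1/2}$, nonexpansiveness of the projection yields
$$2\beta\,[J(u^k)-J(u^*)]\le\|u^k-u^*\|^2-\|u^{k+1}-u^*\|^2+\beta^2+O(\sqrt\eta).$$
Summing over $k=0,\dots,R$ and using convexity bounds the error by $(R+1)^{-1/2}+O(\sqrt\eta)$. Since $R+1>T/N$, the result follows for small $\eta$. □

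**7.5. Proof of Theorem 5.1.** For the analysis only, continue the algorithm through round $T+N-2$, without stopping and without starting new sweeps. All sweeps started in rounds $\tau\le T-1$ are then completed.

*Step 1: the functionals being swept.* The minimum of $\tilde J$ on $S^T$ lies in $[J(0)-1,J(0)]\subset[\kappa+2,\kappa+4]$. Fix a guess $m$ with
$$m+\eta\le\min_{S^T}\tilde J\le m+2\eta.$$
Then $J(\hat u)\le m+O(\eta)$, so it suffices to bound $m-J(u^*)$. For $\tau\le T$, define
$$G^\tau=\{g\in\mathcal U:\ g\perp S^\tau,\ \ m+\langle g,z\rangle\le\tilde J(z)\text{ for all }z\}.$$
These sets decrease with $\tau$. Their elements satisfy
$$\|g\|\le1+\eta,\qquad\langle g,u^*\rangle\le J(u^*)-m.\tag{14}$$

The functional $f(z)=\inf_{s\in S^\tau}\tilde J(z+s)-m$ is convex and 2-Lipschitz, and $f(0)\ge\eta$. Its linear minorants are exactly the elements of $G^\tau$. The functional
$$F_\tau(z)=\inf_{r>0}f(rz)/r$$
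is sublinear, satisfies $|F_\tau(z)|\le2\|z\|$, and has the same linear minorants. By the Hahn–Banach theorem, $G^\tau$ is nonempty and $F_\tau$ is its support function.

If $\|z\|\le1$ and $r<\eta/4$, then $f(rz)/r>2$, whereas the limit as $r\to\infty$ is at most 2. The infimum can therefore be restricted to $r\ge\eta/4$. By (10), the function $\hat F$ used for the states $(m,\tau,\cdot)$ is within $8\eta^{N+1}$ of $F_\tau$ on the unit ball of $S^t+\mathcal U_i$. For small $\eta$, all the arguments occurring in (AP) lie in that ball. These states thus perform sweeps for $F_\tau$, in the sense of Section 4.

*Step 2: choice of the tilts.* In round $t$, the projections of $u^*$ onto $V_0\subset\cdots\subset V_n$ have orthogonal increments. For some $l<n$, the projections onto $V_l$ and $V_{l+1}$ therefore differ by at most $\eta$. Let $z^t$ be the projection onto this $V_l$, and choose $\bar y^t\in Y_l$ within $\eta$ of $z^t$.

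Every vector $p$ associated with $\bar y^t$ in round $t$ belongs to $V_{l+1}$ and has norm at most 2. Consequently,
$$|\langle p,u^*-\bar y^t\rangle|\le4\eta.\tag{15}$$
Both $z^t$ and $\bar y^t$ belong to $S^{t+1}$. Put $z^0=0$ and $d^t=z^t-z^{t-1}$. Since the $z^t$ are projections of $u^*$ onto increasing subspaces, the $d^t$ are orthogonal, and
$$\sum_t\|d^t\|^2\le1.\tag{16}$$

*Step 3: exchange of blocks.* Fix $\tau\le T-1$. Draw a uniform ordering $(i_1,\dots,i_N)$, and write $I=i_N$. Follow the sweep that starts from $(m,\tau,0)$ and uses block $i_j$ and the vector $\bar y^{\tau+j-1}$ at step $j$.

Choose a subgradient $g$ of $F_\tau$ at its final point. Then $g\in G^\tau$, and Lemma 4.1 applies with $\ell=\langle g,\cdot\rangle$. Abbreviate
$$q_j(i)=q(g_i,\bar y_i^{\tau+j-1}),\qquad\Phi_j(i)=\Phi(x^{j-1},i,\bar y_i^{\tau+j-1},\eta^j).$$
By (8) and (15),
$$\langle g,u^*\rangle+\lambda\|g\|^2=\sum_{j=1}^Nq_j(i_j)+O(\sqrt\eta).\tag{17}$$

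The function $\Phi_j(\cdot)$ depends on the ordering only through $i_1,\dots,i_{j-1}$. Given these, $i_j$ and $I$ are both uniform among the remaining blocks. Hence, $\mathbb E\,\Phi_j(i_j)=\mathbb E\,\Phi_j(I)$. Bound the left-hand side from above by (9), and the right-hand side from below by (7). The terms $\mathbb E\,\ell(x^{j-1})$ cancel, leaving
$$\mathbb E\,q_j(i_j)\ge\mathbb E\,q_j(I)-O(\eta).\tag{18}$$

We use (18) for $j\ge2$. For $j=1$, define
$$\rho_\tau=\frac1N\sum_i\ \sup_{g'\in G^\tau}\|g'_i\|^2\in[0,(1+\eta)^2].$$
Every $g'\in G^{\tau+1}$ is a linear minorant of $F_\tau$. It also satisfies $\langle g'_i,\bar y_i^\tau\rangle=0$, because $S^{\tau+1}$ is a product subspace containing $\bar y^\tau$. Since $x^0=0$, applying (7) to $g'$ and (9) to $g$ gives $q_1(i_1)\ge\lambda\|g'_{i_1}\|^2-O(\eta)$.

Take the supremum over $g'$ and then the expectation. Using $\mathbb E\|g_I\|^2\le\rho_\tau$, we obtain
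$$\mathbb E\,q_1(i_1)\ge\lambda\,\mathbb E\|g_I\|^2-\lambda(\rho_\tau-\rho_{\tau+1})-O(\eta).\tag{19}$$

*Step 4: summation.* By (2),
$$W^\tau:=\sum_{j=2}^N(z^{\tau+j-1}-z^{\tau-1})=\sum_{k=0}^{N-1}w_kd^{\tau+k}.$$
Since $g\perp S^\tau$, we have $\langle g_I,z_I^{\tau-1}\rangle=0$. Adding (19) to the inequalities (18) for $j\ge2$ gives
$$\mathbb E\sum_jq_j(i_j)\ge\mathbb E\big[\langle g_I,W_I^\tau\rangle+N\lambda\|g_I\|^2\big]-\lambda(\rho_\tau-\rho_{\tau+1})-O(\eta).$$
The bracket is at least $-\|W_I^\tau\|^2/(4N\lambda)$, and $\mathbb E\|W_I^\tau\|^2=\|W^\tau\|^2/N$. Together with (14) and (17), this yields
$$m-J(u^*)\le\lambda+\lambda(\rho_\tau-\rho_{\tau+1})+\frac{\|W^\tau\|^2}{4N^2\lambda}+O(\sqrt\eta).\tag{20}$$

By orthogonality and (16),
$$\sum_{\tau=1}^{T-1}\|W^\tau\|^2=\sum_kw_k^2\sum_{\tau=1}^{T-1}\|d^{\tau+k}\|^2\le\|w\|^2=N^2c_N.$$
Summing (20) over $\tau=1,\dots,T-1$, and recalling the value of $\lambda$, we get
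$$(T-1)\,[m-J(u^*)]\le\lambda T+\frac{c_N}{4\lambda}+O(\sqrt\eta)=\sqrt{c_NT}+O(\sqrt\eta).$$
The error is thus at most $\sqrt{c_NT}/(T-1)+O(\sqrt\eta)$. Since $T(T-2)<(T-1)^2$, it is at most $\sqrt{c_N/(T-2)}$ for small $\eta$. □
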